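# Spike rate models from Fokker-Planck eigenvalues: Limits on continuous coefficients for integrate-and-fire neurons with leak

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral spike rate models keep finitely many eigenvalues of a Fokker-Planck operator that depends on the input mean $\mu$ and the noise amplitude $\sigma$. Augustin, Ladenbauer, Baumann and Obermayer found that their two-eigenvalue model has discontinuous coefficients, and suggested that a third eigenvalue would make them smooth everywhere. We consider neurons with a linear leak, no refractory period and no lower voltage barrier, including leaky and exponential integrate-and-fire neurons. On every sufficiently large input rectangle, no finite set of eigenvalues that always includes a dominant one gives continuous real coefficients. We also locate the limit. On suitable rectangles around a critical mean input, the $k$-th oscillatory harmonic can be retained up to a noise ratio $\sigma_2/\sigma_1=1+1/k+O((k\sigma_1)^{-2})$, and not beyond. On a narrow noise range around that mean input, the possible order is bounded, and we find its exact asymptotics. Finally, we give an explicit leaky neuron with a barrier at $-200$ mV for which a continuous model containing the dominant eigenvalue needs at least 14,996 eigenvalues on a standard input range.

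## Author summary

A neuronal population relaxes through infinitely many modes, and a spectral rate model follows a few of them. Modes collide as the input changes, and a model with continuous coefficients typically has to keep both partners of a collision. We show that collisions can link infinitely many modes into one chain. For strong noise, slightly more than a doubling of the noise amplitude draws even the first oscillatory mode into this chain. Raising the order of the model then cannot remove its discontinuities.

## Introduction

Expanding the voltage density in eigenfunctions of the Fokker-Planck operator is a standard route from spiking neurons to rate equations [2,3]. Keeping one eigenvalue gives a complex first-order equation [4], and keeping $N$ gives an equation of order $N$ [5]. The method has been extended to renewal neurons [6] and related to interspike interval statistics [6,7]. Its coefficients depend on the input, so their regularity matters whenever the model is linearized or its bifurcations are continued.

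Augustin et al. [1] computed the spectrum for exponential integrate-and-fire (EIF) neurons. They distinguished *regular* eigenvalues, which merge into complex pairs, from *diffusive* ones, which stay real. Changes of dominance between these classes make their second-order model discontinuous. They proposed that the dominant regular pair together with the dominant diffusive eigenvalue would give a third-order model with smooth coefficients.

The closest later work is that of Falorsi, Vinci and Mattia [8]. For a finite barrier they prove that every multiple eigenvalue is defective, and they show that the coefficients of individual modes diverge at a real-to-complex transition. That singularity is local, because the sum and product of the two colliding eigenvalues remain smooth. To our knowledge, it has not been determined whether some finite set of eigenvalues works over a whole input region.

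Here we answer this question for non-refractory neurons with a linear leak. The negative results assume only continuous coefficients, while the matching constructions have analytic ones. Sect. Results can be read on its own, and all proofs are in Sect. Methods.

## Results

### Spectral models

Voltages are measured in mV and times in ms. A neuron obeys $\dot V=g(V)+\mu+\sigma\xi(t)$ with unit white noise $\xi$. On reaching $V_s$ it is reset at once to $V_r<V_s$. We assume
$$g(V)=\frac{E_L-V}{\tau}+h(V),$$
where $h\in C^1(-\infty,V_s]$ and $(1+|V|)|h|+|h'|$ is bounded. This covers the leaky integrate-and-fire (LIF) neuron, $h=0$, and the EIF neuron. There is no lower barrier except in Theorem 4(b). Put
$$L=V_s-V_r,\qquad \mu_c=-\frac1L\int_{V_r}^{V_s}g(V)\,dV .$$

For an input $p=(\mu,\sigma)$, let $\psi$ solve the adjoint equation
$$\tfrac12\sigma^2\psi''+(g+\mu)\psi'=\lambda\psi$$
and be square integrable at $-\infty$ with weight $\exp\big(2\sigma^{-2}\int(g+\mu)\big)$. The eigenvalues, with multiplicity, are the zeros of $\chi(\lambda)=\psi(V_s)-\psi(V_r)$. A nonzero eigenvalue with largest real part is called *dominant*.

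For constant input, the rate equation built on $\lambda_1,\dots,\lambda_N$ is [5]
$$\prod_{i=1}^N\Big(1-\frac1{\lambda_i}\frac{d}{dt}\Big)(r-r_\infty)=0 .$$
For $N=2$ this is the spec$_2$ model of [1] without coupling or adaptation. Its coefficients are continuous exactly when those of $\prod_i(\lambda-\lambda_i)$ are.

**Definition.** A *continuous spectral model of order $N\ge1$* on a rectangle $R=[\mu_1,\mu_2]\times[\sigma_1,\sigma_2]$ is a real monic polynomial $P_p(\lambda)$ of degree $N$ that is continuous in $p\in R$ and divides $\chi(\lambda)/\lambda$. Its roots are the *retained* eigenvalues.

The retained eigenvalues need not be the slowest ones.

### No finite order suffices

**Theorem 1.** *For every neuron as above there is a compact input rectangle on which no continuous spectral model, of any order, retains a dominant eigenvalue at every input.*

By restriction, the same holds on every larger rectangle.

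### The admissible noise range

If $\lambda$ is an eigenvalue with $\operatorname{Im}\lambda>0$, the curve $\psi([V_r,V_s])$ is closed and winds $k\ge1$ times around zero (see Methods). We then call $\lambda$ and $\bar\lambda$ a *$k$-th harmonic*.

**Theorem 2.** *Fix $\sigma_0,A>0$. There is a constant $C$, depending only on these numbers and the neuron, with the following property. Let $k\ge1$, and let $R$ satisfy*
$$\sigma_1\ge\sigma_0,\qquad C/k\le\mu_c-\mu_1\le A\sigma_1,\qquad C/k\le\mu_2-\mu_c\le A\sigma_1. \tag{1}$$
*Let $R^+$ be the part of $R$ where $\mu\ge\mu_c+C/k$. Then a $j$-th harmonic exists at every input in $R^+$, for every $j\ge k$. Moreover:*

*(a) If $k^2\sigma_2^2\ge(k+1)^2\sigma_1^2+C$, no continuous spectral model on $R$ retains a $j$-th harmonic with $j\ge k$ at any input in $R^+$.*

*(b) If $k^2\sigma_2^2\le(k+1)^2\sigma_1^2-C$, there is a spectral model on $R$ with real-analytic coefficients whose non-real roots are exactly the harmonics of index at most $k$.*

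The critical noise ratio on these rectangles is therefore $1+1/k+O((k\sigma_1)^{-2})$. For $k=1$ it tends to 2 as $\sigma_1\to\infty$. Beyond that ratio, a continuous model has only real roots throughout $R^+$, although the Fokker-Planck operator has infinitely many oscillatory modes there.

The proof rests on the following picture. Near $\mu=\mu_c$, the $j$-th harmonic emerges from the real axis close to $-2\pi^2j^2\sigma^2/L^2$. The surrounding real eigenvalues have spacing about $2/\tau$, whatever the noise. As $\sigma$ grows, the point of emergence sweeps past them and collides with each in turn. Once $k\sigma_2$ exceeds $(k+1)\sigma_1$, the ranges swept by harmonics $j$ and $j+1$ overlap for all $j\ge k$.

### The largest possible order

Even a narrow noise range stops the hierarchy of continuous models at a finite order.

**Theorem 3.** *Fix $\mu_1<\mu_c<\mu_2$ and $\sigma_1>0$. For every $\varepsilon>0$, the orders of the continuous spectral models on $[\mu_1,\mu_2]\times[\sigma_1,(1+\varepsilon)\sigma_1]$ are bounded. As $\varepsilon\to0$, the largest order is*
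$$N_{\max}=\frac{\pi^2\tau\sigma_1^2}{L^2}\,\varepsilon^{-2}+O(\varepsilon^{-1}).$$

### An explicit example

We take the passive parameters of [1] and replace the exponential current by a hard threshold at its threshold voltage.

**Theorem 4.** *Consider the LIF neuron with $\tau=20$, $E_L=-65$, $V_r=-70$ and $V_s=-50$, so that $\mu_c=0.25$. Let $\mu_1<\mu_c<\mu_2$.*

*(a) Without a barrier, there is no continuous spectral model at all on $[\mu_1,\mu_2]\times[1,3]$.*

*(b) With the reflecting barrier $\psi'(-200)=0$, every continuous spectral model on $[\mu_1,\mu_2]\times[0.5,5]$ that retains the dominant eigenvalue at some input with $\mu=\mu_c$ has order at least 14,996.*

The barrier and the noise range in (b) are those used in [1].

## Discussion

The discontinuities observed in [1] cannot in general be removed by raising the order. In the barrier-free Fokker-Planck model, neither the proposed third-order equation nor any higher-order version containing the dominant mode is continuous for all inputs. Theorem 4(b) shows that the numerical barrier need not restore a low-dimensional model.

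### Limitations

We do not treat refractory periods, and we have not evaluated the constants in Theorems 1–3. For the EIF parameters of [1], $\mu_c\approx-2.45$, whereas the range tabulated there starts at $\mu=-1.5$ and uses a barrier. Our theorems do not decide the minimal order on that particular table. They concern the continuity of coefficients and give no lower bound on the approximation error.

### Alternative derived models

The obstruction applies to models whose characteristic roots are exact eigenvalues. It does not apply to interpolated coefficients, which are also suggested in [1], or to cascade models with fitted time constants [1,12]. Where Theorem 1 applies, a model with continuous coefficients must give up either exact eigenvalues or the dominant mode.

### Related spectral problems

The idea that level crossings can connect infinitely many eigenvalues goes back to Bender and Wu [9], who used a complex coupling constant. Real spectral loci and their crossings are surveyed in [10]. In our setting the connection is made within a compact set of real inputs.

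The factorization used for Theorem 4 resembles that for Brownian motion with jumps [11]. That LIF modes become complex above the reset–threshold midpoint is reported numerically in [8]. The sign test in Lemma 2 is a version of the classical Krein signature.

## Methods

We use standard Sturm–Liouville and Weyl theory [13] and analytic perturbation theory [14]. For real $\lambda$ we write $x=-\lambda$. The open upper half-plane is denoted by $\mathbb H$.

### Characteristic function

Put $f=g+\mu$, $D=\sigma^2/2$ and $u_0=\exp(\sigma^{-2}\int_{V_r}^Vf)$. For $u=u_0\psi$ the eigenvalue problem becomes
$$-Du''+Wu=-\lambda u,\qquad W=\frac{f^2}{2\sigma^2}+\frac{f'}2, \tag{2}$$
$$u(V_s)=e^Yu(V_r),\qquad Y=\frac{L(\mu-\mu_c)}{\sigma^2}. \tag{3}$$
The solution of (2) that is square integrable at $-\infty$ is unique up to a factor. Locally it can be chosen analytic in $(p,\lambda)$ and real for real $\lambda$. Denote its data at $V_r$ by $u_r,u_r'$.

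Let $u_1,u_2$ solve (2) with data $(1,0)$ and $(0,1)$ at $V_r$. After multiplying $\chi$ by $e^Y$, we have
$$\chi=a\,u_r+b\,u_r',\qquad a=u_1(V_s)-e^Y,\quad b=u_2(V_s).$$
The identity $Du_0^2\psi'=\lambda\int_{-\infty}^Vu_0^2\psi$ shows that $0$ is a simple zero of $\chi$. It also shows that at any other real eigenvalue $u$ must vanish somewhere, and hence
$$x>\inf W. \tag{4}$$

The zeros of $b$ are at $x=d_1<d_2<\cdots$, the Dirichlet eigenvalues of (2) on $[V_r,V_s]$. At $x=d_i$ the Wronskian gives $u_1(V_s)u_2'(V_s)=1$, so $u_1(V_s)$ has sign $(-1)^i$. Thus $a<0$ at $d_i$ for odd $i$. For even indices put
$$\eta_j(p)=a(-d_{2j}).$$

For a model $P$, write $\chi=\lambda PQ$. The factor $Q$ is real and entire in $\lambda$, and it is continuous in $p$ by Cauchy's formula. We use two elementary facts repeatedly.

- If $P$ and $Q$ never vanish together on a continuous branch of nonzero eigenvalues, the branch is retained everywhere or nowhere. This applies in particular to simple branches.
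- Every root of $P$ extends to a continuous branch of roots along any path in $R$.

### Winding numbers

Solutions of (2) satisfy $D(\operatorname{Im}u'\bar u)'=\operatorname{Im}\lambda\,|u|^2$. Suppose $\lambda\in\mathbb H$ and $\operatorname{Im}u'\bar u>0$ at $V_r$. Then $u$ has no zero on $[V_r,V_s]$, and its argument increases strictly there. The square-integrable solution has this property for every $\lambda\in\mathbb H$.

A solution satisfying (3) has logarithmic derivative $M=-a/b$ at $V_r$. The set $\{\lambda\in\mathbb H:\operatorname{Im}M>0\}$ therefore splits into sets $O_k(p)$, $k\ge1$, on which the argument of this solution increases by $2\pi k$. These sets are open, jointly in $(p,\lambda)$. The $k$-th harmonics in $\mathbb H$ are the eigenvalues in $O_k$.

**Lemma 1.** *Let $p_n\to p$ and $\lambda_n\in O_{k_n}(p_n)$.*

*(i) If $k_n$ is bounded, so is $\lambda_n$.*

*(ii) If $\lambda_n\to-x\in\mathbb R$, then $d_{2k_n-1}(p)\le x\le d_{2k_n+1}(p)$ for large $n$.*

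*Proof.* Let $v_n$ be the corresponding solutions of (2) and (3). We pass to subsequences freely.

(i) Suppose $|\lambda_n|\to\infty$ and $\arg\lambda_n\to\varphi$. The number of disjoint subintervals of length $4\sqrt{D/|\lambda_n|}$ tends to infinity, so on one of them $\arg v_n$ increases by $o(1)$. After rescaling and normalizing, the limit is a nonzero, nonnegative solution of $v''=e^{i\varphi}v$ on $[0,4]$. Since $4>\pi$, this forces $\varphi=0$.

In the right half-plane, $M=-\sqrt{\lambda/D}\,(1+o(1))$ as $\lambda\to\infty$, locally uniformly in $p$. By Cauchy's estimate, $\operatorname{Re}M'<0$ for large $\lambda$ with $|\arg\lambda|\le\pi/4$. Integrating upwards from the real axis gives $\operatorname{Im}M(\lambda_n)<0$, a contradiction.

(ii) Normalize so that $\operatorname{Re}v_n$ converges in $C^1$ to a nonzero real solution $v$. The function $\operatorname{Re}v_n$ has at least $2k_n$ zeros in $[V_r,V_s]$ and at most $2k_n$ in its interior. The zeros of $v$ are simple, so $v$ satisfies the same two bounds for large $n$. Sturm comparison gives the claim. ∎

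Put $\tilde\chi=a\,u_r'-b\,u_r$. At a real eigenvalue, $\tilde\chi\neq0$ unless $a=b=0$.

**Lemma 2.** *(i) If $\eta_k>0$, then $O_k$ is empty.*

*(ii) If $\eta_k<0$, there is either a $k$-th harmonic or a real eigenvalue with $d_{2k-1}\le x\le d_{2k+1}$ at which $\partial_\lambda(\chi/\tilde\chi)\ge0$.*

*Proof.* At $-d_i$, the derivative $b_\lambda$ has sign $(-1)^{i+1}$. So the residue of $M$ is positive for odd $i$, and has the sign of $\eta_j$ for $i=2j$. Near a pole with positive residue, $\operatorname{Im}M<0$ in $\mathbb H$.

(i) By Lemma 1, the closure of $O_k$ is compact and contains no pole. The harmonic function $\operatorname{Im}M$ vanishes on its boundary. The maximum principle shows that $O_k$ is empty.

(ii) For $\epsilon>0$, the function $m_\epsilon=(u_r'+i\epsilon u_r)/(u_r-i\epsilon u_r')$ is finite and has positive imaginary part on $\overline{\mathbb H}$. For $s>0$ and $0\le t\le1$, consider
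$$a+\big((1-t)m_\epsilon+its\big)b .$$
It has no zero on $\partial O_k$. Indeed, a zero in $\mathbb H$ has $\operatorname{Im}M>0$, and a real zero requires $a=b=0$, which is impossible for $d_{2k-1}\le x\le d_{2k+1}$. Its number of zeros in $O_k$ is thus independent of $t$.

For $t=1$ and large $s$, there is a zero in $\mathbb H$ near $-d_{2k}$, because the residue there is negative. It lies in $O_k$ by Lemma 1(ii). Hence for $t=0$ there is a zero $\lambda_\epsilon\in O_k$, and it satisfies $\chi=i\epsilon\tilde\chi$.

Any limit point as $\epsilon\to0$ is an eigenvalue. If it is non-real, it is a $k$-th harmonic. If it is real, then $\partial_\lambda(\chi/\tilde\chi)=\lim\epsilon/\operatorname{Im}\lambda_\epsilon\ge0$ there. ∎

### A phase for the real eigenvalues

**Definition of the phase.** For $z=x-W(V_r)>0$ put
$$\kappa=\sqrt{z/D},\qquad\delta=\frac1{\sigma\sqrt z},\qquad Z=a+i\kappa b .$$
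Let $\theta$ be the continuous Prüfer angle, with $u_r=\rho\sin\theta$ and $u_r'=\kappa\rho\cos\theta$. We choose it so that $\theta/\pi$ exceeds the number of zeros of $u$ below $V_r$ by an amount in $(0,1]$.

We call $x=d_{2j}$ *wall $j$*, and $d_{2j}<x<d_{2j+2}$ *slab $j$*, with $d_0=-\infty$. In a slab $Z\notin[0,\infty)$. In slab $j$ define
$$G=\theta+\operatorname{Arg}Z+2\pi j,\qquad\operatorname{Arg}Z\in(0,2\pi).$$
Then $\chi=\rho|Z|\sin G$. The phase $G$ extends continuously across wall $j$ if $\eta_j>0$, and it jumps by $2\pi$ if $\eta_j<0$.

Wherever $Z\ne0$ we write $G_x=\theta_x+\operatorname{Im}(Z_x/Z)$. At an eigenvalue with $Z\neq0$, the vector $(a,b)$ is a nonzero multiple of $(u_r',-u_r)$. Therefore
$$G_x=\frac{\chi_x}{a u_r'/\kappa-\kappa b u_r}$$
has the sign of $\chi_x/\tilde\chi$. In particular, an eigenvalue with $G_x>0$ is simple and cannot be the real alternative in Lemma 2(ii).

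**Lemma 3.** *Fix $\sigma_0,A'>0$. Suppose $\sigma\ge\sigma_0$, $|\mu-\mu_c|\le A'\min(\sigma^2,\sigma\sqrt z)$, and $z$ is sufficiently large. Then, uniformly,*
$$Z=e^{i\kappa L}-e^Y+O(\delta),\qquad Z_x=O(\delta),\qquad\theta_x\ge c>0 .$$

*Proof.* The bound $|\mu-\mu_c|\le A'\sigma^2$ gives $w:=W-W(V_r)=O(1)$ on $[V_r,V_s]$. By min–max,
$$d_i=W(V_r)+D\pi^2i^2/L^2+O(1). \tag{5}$$
With $t=V-V_r$, the function $v=u_1+i\kappa u_2$ satisfies
$$v(t)=e^{i\kappa t}+\int_0^t\frac{\sin\kappa(t-t')}{D\kappa}\,w(t')v(t')\,dt' .$$
The kernel and its $\kappa$-derivative are $O(\delta)$. So $v=e^{i\kappa t}+O(\delta)$ and $v_\kappa=O(1)$. Since $\kappa_x=O(\delta)$, the first two claims follow.

For the third, put $V_0=E_L+\tau\mu$ and $W_0=(V-V_0)^2/(2\sigma^2\tau^2)$. The assumption on $h$ gives
$$W-W_0=O(1)\quad\text{on }(-\infty,V_s]. \tag{6}$$
Let $I=[V_r-\ell,V_r]$ with $\ell=c_0\sigma\sqrt z$. For a small constant $c_0$, the variation of $W_0$ on $I$ is at most $z/4$. Put
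$$q=z+W_0(V_r)-W_0,\qquad \mathcal E=Du'^2+qu^2 .$$
Since $x-W=q+O(1)$, we have $|\mathcal E'|\le(O(\delta)+|q'|/q)\,\mathcal E$ on $I$. So $\mathcal E$ is comparable there to $\mathcal E(V_r)=z\rho^2$. Integrating $(Duu')'\ge\mathcal E-3zu^2$ over $I$ gives
$$\int_Iu^2\ge\big(c'\ell-O(1/\kappa)\big)\rho^2$$
with $c'>0$. The identity $\partial_x(u_r'/u_r)=-\int_{-\infty}^{V_r}u^2/(Du_r^2)$ now yields
$$\theta_x=\frac{\int_{-\infty}^{V_r}u^2}{D\kappa\rho^2}+\frac{\sin2\theta}{4z}\ \ge\ c'c_0-O(1/z).\qquad∎$$

**Location of collisions.** We now work in the cone $\sigma\ge\sigma_0$, $|\mu-\mu_c|\le A\sigma$, where Lemma 3 applies for all large $z$. Implied constants depend only on $\sigma_0$, $A$ and the neuron. Define
$$z_j=\frac{2\pi^2j^2\sigma^2}{L^2},\qquad\nu_j(\sigma)=\alpha j^2\sigma^2+\beta j,$$
where $\alpha=\pi^2\tau/L^2$ and $\beta=2(V_s-E_L-\tau\mu_c)/L$. For $j\ge1$, the *core* $K_j$ is the set of $(p,x)$ with
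$$z\ge z_*,\qquad|z-z_j|\le C_1,\qquad|\mu-\mu_c|\le C_1/j .$$

**Lemma 4.** *The constants $C_1$ and $z_*$ can be chosen so that the following hold in the cone for $z\ge z_*$.*

*(i) On $K_j$ we have $d_{2j-1}<x<d_{2j+1}$. On wall $j$ we have $|z-z_j|<C_1$.*

*(ii) Outside the cores, $Z\ne0$ and $G_x>0$.*

*(iii) If $|\mu-\mu_c|>C_1/j$, then $\eta_j$ has the sign of $\mu_c-\mu$. If $j\sigma$ is sufficiently large, $\eta_j$ has a unique zero $\hat\mu_j(\sigma)$. This zero is continuous in $\sigma$, and $\partial_\mu\eta_j<0$ there.*

*(iv) On $K_j$, $G/\pi=\nu_j(\sigma)+O(1)$. At $z=z_*$, $G=O(1)$.*

*Proof.* We choose $C_1$ first and then enlarge $z_*$. Part (i) follows from (5).

(ii) By Lemma 3, the claim can fail only if $|e^{i\kappa L}-e^Y|=O(\delta)$. Then $Y=O(\delta)$, and $\kappa L=2\pi j+O(\delta)$ for some integer $j\ge0$. The second relation gives $z-z_j=O(1)$, so $j\ge1$ if $z_*$ is large. The first gives $\mu-\mu_c=O(\sigma/\sqrt z)=O(1/j)$.

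(iii) On wall $j$ we have $\kappa L=2\pi j+O(\delta)$ and $\delta=O(1/(j\sigma^2))$. Hence $\eta_j=1-e^Y+O(1/(j\sigma^2))$. Since $Y$ is bounded, this gives the sign.

For large $j\sigma$, the segment $|\mu-\mu_c|\le2C_1/j$ lies in the cone. On it, $\partial_\mu W=O(\sigma^{-2})$ on $[V_r,V_s]$, and so $\partial_\mu d_{2j}=O(\sigma^{-2})$. Variation of constants gives
$$\partial_\mu\eta_j=-\sigma^{-2}\big(Le^Y+O(\delta)\big)<0 .$$

(iv) Put $y=(V-V_0)/(\sigma\sqrt\tau)$. Its value $y_r$ at the reset is bounded in the cone. By (6), Eq. (2) becomes $-u_{yy}+y^2u=(2\tau z+O(1))u$.

Compare $u$ with Hermite functions of degrees $\tau z+O(1)$, one on each side. A Hermite function of degree $n$ has $n/2+\sqrt{2n+1}\,y_r/\pi+O(1)$ zeros below $y_r$, by symmetry and Sturm comparison between $0$ and $y_r$. Therefore
$$\theta=\pi\tau z/2+\kappa(V_r-V_0)+O(1).$$
In slab $j$, (5) gives $\operatorname{Arg}Z+2\pi j=\kappa L+O(1)$. So
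$$G=\pi\tau z/2+\kappa(V_s-V_0)+O(1).$$
We have $V_s-V_0=O(\sigma)$, and $\kappa=2\pi j/L+O(\delta)$ on $K_j$. Both claims follow. ∎

A real limit of $j$-th harmonics is a multiple eigenvalue, because their conjugates have the same limit. Lemmas 1(ii) and 4 therefore give:
$$\text{a real limit of $j$-th harmonics with } z\ge z_* \text{ lies in } K_j. \tag{7}$$

### Construction of analytic models

From now on, $C_2$ is a constant that is large compared with the $O(1)$ terms below. None of these terms depends on $C_2$.

**Lemma 5.** *Let $R$ lie in the cone, with $\mu_1\le\mu_c\le\mu_2$ and $\sigma_1\le\sigma_2$. Let the integers $k\ge0$ and $n$ satisfy*
$$\nu_k(\sigma_2)+C_2\le n\le\nu_{k+1}(\sigma_1)-C_2 .$$
*There is a continuous function $X$ on $R$, with $G(p,X(p))=(n+\frac12)\pi$ for $\mu\le\mu_c$, such that*
$$S=\{\text{real nonzero eigenvalues with }x<X\}\cup\{\text{harmonics of index}\le k\}$$
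*is bounded, open and closed in the set of all nonzero eigenvalues over $R$.*

*Proof.* For $\mu\le\mu_c$ put $F=G$. For $\mu\ge\mu_c$ put $F=G+2\pi(k-j)$ in slab $j$. By Lemma 4, on each half of $R$ and for $z\ge z_*$, the function $F$ is continuous outside the cores and has $F_x>0$ there.

Up to an additive $O(1)$, both $\nu_j$ and $\nu_j-2j$ are nondecreasing in $j\ge0$. Lemma 4(iv) thus gives
$$F<n\pi\ \text{ at }z=z_*\text{ and on }K_j\ (j\le k),\qquad F>(n+1)\pi\ \text{ on }K_j\ (j>k).$$
Also $F\to\infty$ as $x\to\infty$. Over each input, the cores are disjoint intervals ordered by $j$. So $F=(n+\frac12)\pi$ has exactly one solution $X(p)$ with $z\ge z_*$. It separates the cores with $j\le k$ from the others, and it is continuous on each half of $R$.

The hypothesis makes $(k+1)\sigma_1$ large, so $z>z_*$ at $x=d_{2k+1}$. For $\mu=\mu_c$, every wall with $z\ge z_*$ lies in its core. There $X$ lies in slab $k$, where the two definitions of $F$ agree. Hence $X$ is continuous on $R$.

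No real eigenvalue meets $X$, because $|\sin G|=1$ there. The index of a harmonic is locally constant. It remains to consider a real limit of $j$-th harmonics. If it has $z\ge z_*$, then by (7) it lies below $X$ exactly when $j\le k$. If it has $z<z_*$, it lies below $X$, and Lemma 1(ii) forces $j\le k$.

So $S$ is open and closed. It is bounded by (4) and Lemma 1(i). ∎

Locally in $p$, the points of $S$ can be enclosed by circles that contain no other eigenvalue. Their power sums are contour integrals of $\lambda^m\chi_\lambda/\chi$. Hence, if $S$ is nonempty, it is the root set of a spectral model with analytic coefficients.

### Linking of modes

In this section $R$ satisfies (1), $\sigma_2\le3\sigma_1$, and $P$ is a continuous spectral model on $R$. Condition (1) gives $k\sigma_1\ge C/A$. We take $C\ge4C_1$ so large that, on $R$:

- for $j\ge k$, the zero $\hat\mu_j(\sigma)$ exists and $z>z_*$ at $x=d_{2j-1}$;
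- for $j\ge k-1$, $\nu_{j+1}-\nu_j\ge2C_2+1$.

**Two families of branches.** For $j\ge k$, let $\Delta_j$ be the curve $\mu=\hat\mu_j(\sigma)$, $x=d_{2j}$, $\sigma_1\le\sigma\le\sigma_2$. It consists of eigenvalues, since $a=b=0$ on it. The corresponding density modes vanish identically below the reset.

The second family lies on the edge $\mu=\mu_1$. Only cores with $j\le k/4$ reach this edge. On them $j\sigma\le\frac34k\sigma_1$, so $G/\pi<\nu_k(\sigma_1)$ for large $C$. As in Lemma 5, for each integer $n\ge\nu_k(\sigma_1)$ the equation $G=n\pi$ defines a unique continuous branch $x_n(\sigma)$ of simple eigenvalues on this edge. Each $x_n$ is retained everywhere or nowhere.

**Lemma 6.** *$P$ and $Q$ never vanish together on $\Delta_j$. Hence $\Delta_j$ is retained everywhere or nowhere.*

*Proof.* Consider a point of $\Delta_j$ with multiplicity $m\ge2$. There $u_r\ne0$, since otherwise $\chi_\lambda=u_r'b_\lambda\ne0$. Differentiating $\chi(p,-d_{2j}(p))=u_r\eta_j$ in $\mu$ gives $\chi_\mu=u_r\partial_\mu\eta_j\ne0$.

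As $\mu$ varies, the $m$ nearby zeros are therefore displaced, to leading order, by the $m$-th roots of a nonzero real multiple of $\mu-\hat\mu_j$. If $m\ge3$, some of them are non-real for $\mu<\hat\mu_j$. They are $j$-th harmonics by Lemma 1(ii), which contradicts Lemma 2(i).

So $m=2$, and on one side of $\hat\mu_j$ the two zeros form a conjugate pair. The real polynomial $P$ contains both or neither. By continuity, $P$ has a double root or no root at the point considered. ∎

**Lemma 7.** *Let $j\ge k$, and let $n$ be an integer in*
$$I_j=[\nu_j(\sigma_1)+C_2,\ \nu_j(\sigma_2)-C_2].$$
*Then $x_n$ is retained if and only if $\Delta_j$ is.*

*Proof.* Let $T$ be whichever of $P$ and $Q$ vanishes on $x_n$. By Lemma 6, it suffices to find a zero of $T$ on $\Delta_j$.

Choose $\sigma^*\in[\sigma_1,\sigma_2]$ with $\nu_j(\sigma^*)=n-C_2$. At $\sigma^*$ we have $G<n\pi$ on the cores of index at most $j$, and $G>n\pi$ on the others. As in Lemma 5, $x_n$ continues as a simple eigenvalue from $\mu_1$ to $\mu_c$. There it is the only solution of $G=n\pi$ in slab $j$, and it is still a zero of $T$.

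Now move the input from $(\mu_c,\sigma^*)$ to $(\hat\mu_j(\sigma^*),\sigma^*)$, and then along $\mu=\hat\mu_j(\sigma)$ up to $\sigma_2$. Count, with multiplicity, the real zeros of $T$ in slab $j$ at which $G=n\pi$. The count starts at one. It ends at zero, because at the endpoint $G/\pi\ge\nu_j(\sigma_2)-O(1)>n$ throughout the slab. Here we used that the number of zeros of $u$ below $V_r$ is nondecreasing in $x$.

Inside the slab, $G$ is continuous and lies in $\pi\mathbb Z$ at every real zero. Non-real zeros of $T$ come in pairs. So the parity of the count can change only if the counted zeros approach a wall.

Along the whole path $|\mu-\mu_c|\le C_1/j$. By the formula for $G$ in the proof of Lemma 4(iv), near wall $j+1$ we have
$$G/\pi\ge\nu_{j+1}(\sigma^*)-O(1)>n .$$
Near wall $j$, on the first leg of the path, $G/\pi=n-C_2+O(1)<n$. The zeros must therefore approach wall $j$ on the second leg, that is, a point of $\Delta_j$. By continuity, $T$ vanishes there. ∎

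### Proofs of the theorems

**Proof of Theorem 2.** On $R^+$ we have $\eta_j<0$ for $j\ge k$, and no core meets $[d_{2j-1},d_{2j+1}]$. Lemma 4(ii) excludes the real alternative in Lemma 2(ii). So a $j$-th harmonic exists.

(b) For large $C$,
$$\nu_{k+1}(\sigma_1)-\nu_k(\sigma_2)\ge\alpha C-|\beta|\ge2C_2+1 .$$
Apply Lemma 5 with $n=\lfloor\nu_{k+1}(\sigma_1)-C_2\rfloor$.

(a) Suppose a $j$-th harmonic with $j\ge k$ is retained somewhere in $R^+$. By (7), a continuous branch of roots starting there cannot become real in $R^+$. So a $j$-th harmonic is retained at every input of $R^+$.

We may thus lower $\sigma_2$ until $k^2\sigma_2^2=(k+1)^2\sigma_1^2+C$. For large $C$ this gives $\sigma_2\le3\sigma_1$, because $k\sigma_1\ge C/A$. For every $i\ge k$ we have $i^2\sigma_2^2-(i+1)^2\sigma_1^2\ge C$, and so
$$\nu_i(\sigma_2)-\nu_{i+1}(\sigma_1)\ge2C_2+1 .$$
Thus $I_i$ and $I_{i+1}$ share an integer. By Lemma 7, the branches $x_n$ with $n\ge\nu_k(\sigma_1)+C_2$ are all retained or all discarded. Since the order is finite,
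$$x_n\text{ is discarded for all }n\ge\nu_k(\sigma_1)+C_2. \tag{8}$$

Follow the retained harmonic along the edge $\sigma=\sigma_2$ from $\mu_2$ to $\mu_1$. Apply Lemma 5 to this edge, with $k-1$ in place of $k$ and level $n'=\lfloor\nu_k(\sigma_2)-C_2\rfloor$. The root starts outside $S$, so it stays outside $S$.

At $\mu_1$ there is no harmonic of index at least $k$, by Lemma 2(i). The root therefore ends on a branch $x_n$ with $n>n'$. This contradicts (8). ∎

**Proof of Theorem 1.** Take $A=\sigma_0=1$. For large $\sigma$, consider
$$R=[\mu_c-\sigma,\ \mu_c+7\sigma^2/L]\times[\sigma,3\sigma].$$
At its lower right corner, $Y=7$. In the variables $(V-V_r)/L$ and $\zeta=\lambda L^2/D$, the potential in (2) is $L^2W/D$. As $\sigma\to\infty$, it converges locally uniformly to 49 and is everywhere at least $49-o(1)$.

In the limit-point case, local convergence of potentials implies convergence of the Weyl functions off the real axis. Hence
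$$\chi/u_r\to e^{\sqrt{49+\zeta}}-e^7$$
locally uniformly for $\zeta\in\mathbb H$. By Hurwitz's theorem, there is an eigenvalue with $\zeta\to-4\pi^2+28\pi i$. By (4), all nonzero real eigenvalues have $\zeta\le-49+o(1)$. Since $4\pi^2<49$, any dominant eigenvalue at this corner is non-real.

Suppose a model retains such an eigenvalue. Follow that root along the lower edge to $\mu=\mu_c+\sigma$. If it became real, the first such point would be a multiple eigenvalue with $x\ge d_1$, by Lemma 1(ii).

By (5), $z$ would then be at least a constant times $\sigma^2$. So Lemma 3 applies with $\delta=O(\sigma^{-2})$, and gives
$$|Z|\ge e^Y-1-O(\delta)\ge\frac{L}{2\sigma},\qquad G_x\ge c-O(1/\sigma)>0 .$$
The eigenvalue would be simple, a contradiction.

The model therefore retains a harmonic at $(\mu_c+\sigma,\sigma)$. For large $\sigma$, this contradicts Theorem 2(a) with $k=1$ on $[\mu_c-\sigma,\mu_c+\sigma]\times[\sigma,3\sigma]$. ∎

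**Proof of Theorem 3.** Choose a cone that contains the rectangle, and put $B=C/\sigma_1^2$. We have
$$(k+1)^2-k^2(1+\varepsilon)^2=(1-k\varepsilon)(2k+1+k\varepsilon).$$
For small $\varepsilon$, Theorem 2(a) thus applies to $k_+=\lceil1/\varepsilon+B\rceil$, and Theorem 2(b) to $k_-=\lfloor1/\varepsilon-B\rfloor$.

We count roots at the fixed input $(\mu_1,\sigma_1)$. Only finitely many cores reach it, and $\eta_j>0$ there for large $j$. By Lemmas 1, 2(i) and 4, all but finitely many of its eigenvalues are the simple real solutions of $G=n\pi$, one for each large $n$.

By (8), every model has order at most $\nu_{k_+}(\sigma_1)+O(1)$. The model constructed for Theorem 2(b) has order at least $\nu_{k_-+1}(\sigma_1)-O(1)$. Both bounds equal $\alpha\sigma_1^2\varepsilon^{-2}+O(\varepsilon^{-1})$. Boundedness for larger $\varepsilon$ follows by restriction. ∎

**Proof of Theorem 4.** Put $y=(V-E_L-\tau\mu)/(\sigma\sqrt\tau)$ and $E=2\tau x+1$. Then
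$$\psi''-2y\psi'+(E-1)\psi=0 .$$
At $\mu=\mu_c$, the reset and threshold lie at $y=\mp l$, where $l^2=5/\sigma^2$. The barrier lies at $y=-l_b$, with $l_b=\infty$ in (a) and $l_b=14l$ in (b).

Let $\psi_e$ and $\psi_o$ be the normalized even and odd solutions. At $\mu=\mu_c$,
$$\chi=2\,\psi'(0)\,\psi_o(l).$$
Let $e_j(l)$ be the $j$-th Dirichlet eigenvalue of $-\partial_y^2+y^2$ on $(0,l)$. The derivative $\psi'$ solves the same equation as $\psi$, with $E-2$ in place of $E$. So the nonzero spectrum at $\mu_c$ consists of the branches
$$\mathsf A_j(\sigma)=e_j(l),\qquad\mathsf B_i(\sigma)=e_i(l_b)+2\qquad(i,j\ge1).$$
These are simple zeros of the factors $\psi_o(l)$ and $\psi'(0)$, respectively.

*Crossing branches are retained together.* At a crossing, $\psi$ is a multiple of $\psi_e$ and $\psi_o(l)=0$. Differentiation then shows that $\chi_\mu$ is a nonzero multiple of $\psi_e'(l)$.

If $\psi_e'(l)=0$, then $E$ would be both a Dirichlet and a Neumann eigenvalue for $\psi$ on $(0,l)$. But the $i$-th nontrivial Neumann eigenvalue is $e_i(l)+2$, which by min–max lies strictly between $e_i(l)$ and $e_{i+1}(l)$. So $\chi_\mu\ne0$, and the double zero becomes a conjugate pair on one side of $\mu_c$.

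As in Lemma 6, a model contains both zeros or neither. Each branch is therefore retained everywhere or nowhere, and crossing branches have the same status.

To locate crossings, we use that $e_j(l)$ decreases in $l$, together with the min–max bounds
$$\max\Big(4j-1,\frac{\pi^2j^2}{l^2}\Big)\le e_j(l)\le\frac{\pi^2j^2}{l^2}+l^2,\qquad e_1(l)\le\frac{\pi^2}{l^2}+\frac{l^2}3 .$$

*Part (a).* Here $\mathsf B_i=4i+1$. The bounds give $\mathsf A_1(1)<5$, $\mathsf A_j(1)<2j^2+5$ and $\mathsf A_j(3)>17j^2$. So $\mathsf A_1$ crosses $\mathsf B_1,\dots,\mathsf B_4$, and $\mathsf A_j$ crosses every $\mathsf B_i$ with $2j^2+5\le4i+1\le17j^2$.

Consecutive index ranges overlap, and together they cover all $i$. A model that retains one branch would have to retain all of them, which is impossible.

*Part (b).* At $\sigma=5$ we have $\mathsf A_j\ge5\pi^2j^2$ and $\mathsf B_i\le5\pi^2(i/14)^2+41.2$. Hence
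$$\mathsf B_5(5)<\mathsf A_1(5),\qquad\mathsf B_{14j-4}(5)<\mathsf A_j(5)\quad(j\ge2). \tag{9}$$
At $\sigma=0.5$, monotonicity and the bounds in part (a) give $\mathsf A_1<5\le\mathsf B_1$ and $\mathsf A_2<13\le\mathsf B_3$. We claim that also
$$\mathsf A_{j+1}(0.5)<\mathsf B_{14j-4}(0.5)\qquad(2\le j\le999). \tag{10}$$

Put $E_0=\pi^2(j+1)^2/20$, so that $\mathsf A_{j+1}(0.5)\le E_0+20$. For $2\le j\le110$ it suffices that $E_0+20<56j-15$. This holds at both endpoints, and hence in between by convexity.

For $110\le j\le999$, put $E=E_0+18>6098$ and recall that $l_b^2=3920$. The Prüfer angle with local wavenumber $\omega=\sqrt{E-y^2}$ satisfies $\vartheta'=\omega+(\omega'/2\omega)\sin2\vartheta$. So the number of $i$ with $e_i(l_b)\le E$ is at most
$$\frac1\pi\int_0^{l_b}\omega\,dy+\frac1{4\pi}\log\frac{E}{E-l_b^2}\ \le\ 14(j+1)-\frac{18279}{j+1}+0.09\ <\ 14j-4 .$$
Here we used $\omega\le\sqrt{E_0}+(18-y^2)/(2\sqrt{E_0})$. Thus $e_{14j-4}(l_b)>E$, which proves (10).

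By (9) and (10), the following crossings occur:

- $\mathsf A_1$ crosses $\mathsf B_1,\dots,\mathsf B_5$;
- $\mathsf A_2$ crosses $\mathsf B_3,\dots,\mathsf B_{24}$;
- $\mathsf A_j$ crosses $\mathsf B_{14j-18},\dots,\mathsf B_{14j-4}$ for $3\le j\le1000$.

So $\mathsf A_1,\dots,\mathsf A_{1000}$ and $\mathsf B_1,\dots,\mathsf B_{13996}$ are retained together. The dominant eigenvalue at $\mu_c$ lies on $\mathsf A_1$ or $\mathsf B_1$. The order is therefore at least 14,996. ∎
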